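# The Error–Communication Trade-off of Sampling-Free Batch Protocols in the Augmented Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented shuffle protocols obtain DP (Differential Privacy) from dummies added by the shuffler. Murakami, Sei, and Eriguchi recently lowered the dependence of communication on the domain size $d$ from $d$ to $\sqrt d$, by letting the data collector filter items and return the data to the shuffler.

We determine how far this approach can go within *batch protocols*. In each batch, users apply a common deterministic encoder that produces copies of at most one message value, and the shuffler adds fresh dummies without sampling. The number of batches, their encoders, and their dummy distributions are arbitrary and may be chosen adaptively. Let $\varepsilon\le1$, $\delta\le\min\{10^{-12},\varepsilon^2\}$, and $L=\ln(1/\delta)$. Suppose that such a protocol for $n$ users is $(\varepsilon,\delta)$-DP, delivers at most $B$ messages in expectation, and estimates all counts within $\Delta$ with probability $1-\delta$. We prove that
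$$\Delta=\Omega\Big(\min\Big\{n,\ \frac{L\ln(2+k)+\sqrt{kL}}{\varepsilon}\Big\}\Big),\qquad k=\frac{\ln d}{\ln(B/\delta)}.$$
We also give a protocol, based on any public-key encryption scheme, that matches this bound when $\delta\ge n^{-O(1)}$ and $B\ge(n\ln d)^{1+\Omega(1)}$.

## I. Introduction

Under central DP, all $d$ counts of a histogram can be released with error $O(L/\varepsilon)$, however large $d$ is [18]. This matters when items are long strings such as URLs. The augmented shuffle model seeks similar accuracy without a trusted curator. In the LNF (Local-Noise-Free) protocol [2], users send encrypted items and the shuffler adds a random number of dummies for every item. This resists collusion and poisoning, but takes $\Omega(d)$ messages.

The FME (Filtering-with-Multiple-Encryption) protocol [1] first counts hash values. It then adds dummies only for the items behind at most $l$ popular hashes. For fixed privacy parameters and $l<n$, its cost is $O(n+\sqrt{ld})$.

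One can repeat the filtering to reduce the cost further, but each repetition spends privacy. A protocol might try to avoid this loss by examining earlier counts and adapting its hashes and dummies. We ask whether such filtering can keep the central error while making communication subpolynomial in $d$. For batch protocols, we show that it cannot, and we find the price of reducing communication.

### A. Technical Overview

**Our Lower Bound.** A protocol with error $\Delta$ must identify an item held by slightly more than $2\Delta$ users. We divide these users into $J$ groups of about $L/\varepsilon$ users each. Group privacy limits what the protocol learns from one group. We convert this into a limit of order $\min\{2^J,J^2L\}\cdot\ln(B/\delta)$ on what it learns from all $J$ groups. Identifying the item requires about $\ln d$ nats.

**Our Protocol.** Each user sends hashes of $k$ prefixes of her item. Linking these hashes would expose her, so they are shuffled separately. Each carries a mask, which lets the shuffler combine the $k$ filtering decisions without learning them.

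**Technical Novelty.** The bound $2^J$ comes from rare dummy counts, and an adaptive protocol can change its behavior after seeing them. We therefore bias the entire execution toward large privacy loss. Privacy limits the total bias, so accuracy forces the protocol to succeed on the biased execution too. We then compare the $J$ groups using a capped divergence, which stays finite even when the dummy distributions are bounded or irregular.

### B. Our Contributions

Our results assume the parameter range and success probability stated in the abstract.

- We prove the lower bound for batch protocols with any number of return trips (Theorem 1). In particular, an error $O(L/\varepsilon)$ that is below $n/4$ requires $B\ge\delta d^{\Omega(1)}$.
- For every constant $k$, we achieve error $O(L/\varepsilon)$ with $O(nd^{1/(k+1)})$ messages (Theorems 2–4). We keep FME's three server messages, collusion robustness, and poisoning bound.
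- The bounds match up to constants when $\delta\ge n^{-O(1)}$ and $B\ge(n\ln d)^{1+\Omega(1)}$ (Corollary 1).

Thus, within this class and at central error, FME's exponent $1/2$ can be replaced by any positive constant but not by $o(1)$. The lower bound asymptotically exceeds the central one only when $d$ is superpolynomial in $B/\delta$. It does not constrain the small domains in the experiments of [1]. We also identify two leaks in the published FME algorithm, which our protocol avoids. All proofs appear in Appendices A to C.

## II. Related Work

**Shuffle DP.** Balcer and Cheu [4] obtain error independent of $d$ with $d+1$ messages per user. Protocols with less communication [5]–[7] have error bounds that grow with $d$. For example, [5] has error $O(\sqrt{L\ln d}/\varepsilon)$ with $O(d^{1/100})$ messages per user. The follow-up [3] to FME improves efficiency with a count-min sketch and optimizes the number of hashes.

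Chen et al. [8] prove communication lower bounds for secure aggregation that are logarithmic in $d$. We know of no earlier bound polynomial in $d$ for adaptive dummy-based protocols.

**Noise for Multiple Queries.** Dagan and Kur [9] are the closest in technique. They construct bounded noise of range $O(\sqrt{kL}/\varepsilon)$ for $k$ queries when $L\le k/(\log^2k\log^4\log k)$. They also show that bounded, unimodal, i.i.d. noise cannot achieve this range when $L=\omega(k/\log^2k)$. Our Lemma 1 follows their idea of doubly exponential tails.

Their obstruction does not imply ours. We allow arbitrary adaptive noise, and the intermediate counts need not be accurate. Indeed, adaptive correction removes their extra factor from the expected error of central query answering [11]. Our use of groups of size $L/\varepsilon$ follows Steinke and Ullman [10]. Inequality (4) below is a capped analogue of Mironov's doubling argument for Rényi divergence [12].

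**Cryptographic Protocols.** Bell et al. [13] achieve central error efficiently using homomorphic encryption. Balle et al. [14] also obtain domain-independent error with two servers. These protocols lie outside our class. Our construction borrows prefix search from [15], [16] and one-time truth tables from [17].

## III. Preliminaries

### A. Notations

User $i\in[n]$ holds $x_i\in[d]$, where $d\ge2$. Item $x$ has relative frequency $f_x$ and estimate $\hat f_x$. Throughout, $0<\varepsilon\le1$, $0<\delta\le\min\{10^{-12},\varepsilon^2\}$, and
$$L=\ln(1/\delta),\qquad \varphi(k)=\frac{L\ln(2+k)+\sqrt{kL}}{\varepsilon}.$$
We write $\mathrm{KL}$ for relative entropy and $H^2(p,q)=\sum_w(\sqrt{p(w)}-\sqrt{q(w)})^2$. Recall that $H$ is a metric and $H^2\le\min\{2,\mathrm{KL}\}$.

### B. Differential Privacy and Threat Model

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all databases $D,D'$ differing in one entry. CDP (Computational DP) restricts this to efficient tests and allows a negligible extra term. We use basic adaptive composition and post-processing [20].

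The shuffler and collector are semi-honest and do not collude with each other. Channels are private. In our protocol, either server may collude with all users except the victim, obtaining their inputs and coins. Its view includes its own coins and the published output. We write $E[\cdot]$ for encryption of equal-length plaintexts under the collector's key, using a perfectly correct IND-CPA public-key scheme.

### C. Communication Cost and Accuracy

A protocol has *cost* $B\ge1$ if, on every database, the collector receives at most $B$ messages in expectation. It has *error* $\Delta$ if, on every database,
$$\Pr\big[n\max_x|\hat f_x-f_x|>\Delta\big]\le\delta.$$

## IV. Baseline Protocols

### A. Batch Protocols

**Definition 1 (Batch protocol).** Let $\omega$ consist of the public coins and the collector's coins. There are $T$ batches, for an arbitrary finite $T$. Before batch $t$, the history $(\omega,W_1,\dots,W_{t-1})$ determines:

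- a finite alphabet $\mathcal Y_t$;
- an encoder $v_t:[d]\to\mathbb Z_{\ge0}^{\mathcal Y_t}$, with at most one nonzero coordinate in each $v_t(x)$;
- an arbitrary distribution of dummy histograms on $\mathbb Z_{\ge0}^{\mathcal Y_t}$.

The shuffler draws $Z_t$ afresh from this distribution. The collector receives shuffled messages with histogram
$$W_t=Z_t+\sum_{i=1}^n v_t(x_i).$$
The estimate is a function of the final history. The protocol is $(\varepsilon,\delta)$-DP if this history is.

Dummies within a batch may be correlated. A common deterministic encoder that emits several message values is also covered if their dummy counts are independent, since each value can be given its own batch.

The definition includes the LNF, common hash, and FME protocols with sampling probability $\beta=1$, the setting recommended in [1]. It also includes count-min sketches with separate dummies for each row. It excludes user sampling, local randomization, user-dependent encoders, and hidden dummy randomness shared between batches.

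### B. Two Leaks in the FME Protocol

FME selects a hash value when its count, including $z$ dummies, reaches a threshold $z_{th}$. The corresponding items form a set $\Lambda$, which is sent to the shuffler. Other items are replaced by $\bot$. The shuffler removes its earlier dummies, adds new ones for $\Lambda$, and forwards the result.

**Proposition 1.** Consider Algorithm 1 of [1] with $\beta=1$, no cap on the number of selected hashes, $n>z_{th}$, and $h(1)\ne h(2)$. For any finite $\varepsilon'$, providing $(\varepsilon',\delta')$-CDP requires

- $\delta'\ge\Pr[z<z_{th}-1]$ against the collector;
- $\delta'\ge\Pr[z=z_{th}-1]$ against the shuffler.

For a geometric upper tail of ratio $e^{-1/4}$ and the least threshold at significance level $0.05$, these probabilities exceed $0.9$ and $0.01$. Hence Theorem 6 of [1] does not hold for that algorithm as written.

The remedies are to add dummies for $\bot$ and to have the collector add noise too. Both ideas appear elsewhere in [1], in its overview and its Proposal\* variant. The repaired protocol is still a batch protocol.

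## V. Lower Bound

**Theorem 1.** There is an absolute constant $c>0$ such that every $(\varepsilon,\delta)$-DP batch protocol with cost $B$ and error $\Delta$ satisfies
$$\Delta\ge c\min\{n,\varphi(k^*)\},\qquad k^*=\frac{\ln d}{\ln(B/\delta)}.$$

The theorem does not assume robustness to collusion or poisoning, or privacy against the shuffler. It allows any estimator.

If $\Delta\le CL/\varepsilon$ and $\Delta<n/4$, the proof gives $k^*=O(2^{64C})$. Equivalently,
$$B\ge\delta\, d^{\,\Omega(2^{-64C})}.$$

## VI. Filtering-with-Masked-Tags Protocol

### A. Technical Motivation and Overview

Our FMT (Filtering-with-Masked-Tags) protocol filters with $k$ hashes at once. Dividing the privacy budget equally among $k$ truncated geometric distributions would give error $\Omega(kL/\varepsilon)$. We use the following distribution instead.

**Lemma 1.** For every integer $k\ge1$, there is a distribution $\mathcal D_1$ on $\{0,\dots,R\}$, with $R=O(\varphi(k))$, that has the following property. Adding independent samples to an integer vector is $(\varepsilon/2,\delta/2)$-DP with respect to changes of $\pm1$ in at most $2k$ coordinates.

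For the final counts, let $\mu=\lceil(4/\varepsilon)\ln(4/\delta)\rceil$ and $\mathcal D_2(z)\propto e^{-\varepsilon|z-\mu|/4}$ on $\{0,\dots,2\mu\}$.

### B. Details

The parameters are integers $k,l\ge1$. Put $w=\lceil(d/l)^{1/(k+1)}\rceil$ and $b=4lw$. For $0\le j\le k+1$, the level-$j$ prefix of $x$ is
$$\pi_j(x)=\lfloor(x-1)/w^{k+1-j}\rfloor.$$
Choose independent public universal hashes $h_1,\dots,h_k$ with range $[b]$. We call $h_j(\pi_j(x))$ the level-$j$ *cell* of $x$.

**Algorithm 1 (FMT).**

1. **Users → shuffler.** User $i$ draws independent uniform masks $u_{i,1},\dots,u_{i,k}\in\mathbb Z_{k+1}$. She sends $k$ *tags* $E[h_j(\pi_j(x_i)),u_{i,j}]$. She also sends $k+1$ *envelopes* indexed by $\mathbb Z_{k+1}$. Envelope $k+\sum_j u_{i,j}$ encrypts $x_i$, and the others encrypt $\bot$.
2. **Shuffler → collector.** For each level and cell, the shuffler adds a $\mathcal D_1$-distributed number of dummy tags with fresh uniform masks. It shuffles each level separately and sends the tags.
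3. **Collector → shuffler.** The collector adds its own $\mathcal D_1$ sample to each cell count. It *marks* the cell if the result exceeds $n/l+2R$. Let $\Lambda$ contain the items whose $k$ cells are all marked. It returns $\Lambda$ and, for each tag in order, the value $u+\mathbf1[\text{cell marked}]\bmod(k+1)$, where $u$ is the tag's mask.
4. **Shuffler → collector.** The shuffler undoes its permutations. For each user, it selects the envelope indexed by the sum of her $k$ replies. It adds a $\mathcal D_2$-distributed number of dummies for each element of $\Lambda\cup\{\bot\}$, shuffles, and sends the result.
5. **Output.** For $x\in\Lambda$, the collector adds its own $\mathcal D_2$ sample to the count, subtracts $2\mu$, and divides by $n$. All other estimates are zero.

A user's replies sum to $\sum_j u_{i,j}$ plus her number of marked cells. Her selected envelope therefore contains $x_i$ if $x_i\in\Lambda$, and $\bot$ otherwise. Malformed tags receive reply zero, and malformed plaintexts are not counted.

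### C. Theoretical Properties

**Privacy and Robustness.** Suppose that $n'$ fake users send arbitrary messages, changing the estimates to $\hat f'$. As in [1], their gain on a target set $\mathcal T$ is $\sum_{x\in\mathcal T}\mathbb E[\hat f'_x-\hat f_x]$.

**Theorem 2.** FMT provides $(\varepsilon,\delta)$-CDP against either server colluding with all users but the victim. The poisoning gain is at most
$$\lambda(1-f_{\mathcal T})+\sum_{x\in\mathcal T}\eta_xf_x,$$
where $\lambda=n'/(n+n')$, $f_{\mathcal T}=\sum_{x\in\mathcal T}f_x$, and $\eta_x=\Pr[x\notin\Lambda]$ before poisoning.

This is the gain expression of [1, Theorem 7], and it has no factor of $k$.

**Efficiency.** The next bound counts traffic in all directions.

**Theorem 3.** In expectation, FMT transmits $O(kn+k\varphi(k)\,lw)$ ciphertexts, replies, and items. It uses the same order of hash evaluations and public-key operations.

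For fixed $k$ and privacy parameters, and $l\le d$, this is $O(n+l^{k/(k+1)}d^{1/(k+1)})$. The case $k=1$ is FME's rate.

**Accuracy.** The error bound holds on every execution.

**Theorem 4.** FMT satisfies $n\max_x|\hat f_x-f_x|\le n/l+O(\varphi(k))$ with probability one. Given $\Lambda$, each selected item's estimate is unbiased and has variance at most $64/(\varepsilon n)^2$.

### D. Optimizing the Number $k$ of Levels

If $\varphi(k)\le n$, choosing $l=\lceil n/\varphi(k)\rceil$ gives error $O(\varphi(k))$ at cost $O(knd^{1/(k+1)})$. Otherwise, the all-zero estimate already has error at most $\varphi(k)$.

**Corollary 1.** Fix $c_0,\gamma>0$. Suppose that $n$ is sufficiently large, $\delta\ge n^{-c_0}$, and $B\ge(n\ln d)^{1+\gamma}$. The optimal error of $(\varepsilon,\delta)$-DP batch protocols with cost $B$ is
$$\Theta\Big(\min\Big\{n,\ \varphi\Big(\frac{\ln d}{\ln B}\Big)\Big\}\Big),$$
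with constants depending only on $c_0$ and $\gamma$. If also $B\ge(n\ln d)^3$, this order is attained without any return trip.

Under these conditions, and with errors capped at $n$, the trade-off has three regimes.

| Cost $B=d^{1/k}$ | Optimal error |
|---|---|
| $k=O(1)$ | $\Theta(L/\varepsilon)$ |
| $2\le k\le L\ln^2L$ | $\Theta(L\ln k/\varepsilon)$ |
| $k\ge L\ln^2L$ | $\Theta(\sqrt{kL}/\varepsilon)$ |

## VII. Conclusion

We determined the error–communication trade-off of batch protocols in the range of Corollary 1. Filtering can reduce the exponent of $d$ to any positive constant at central error, but no number of return trips makes that exponent vanish. Escaping the bound requires a weaker accuracy guarantee or a resource outside Definition 1, such as homomorphic encryption [13]. Our proof also leaves out hidden sampling, which can itself provide privacy [19]. Our results are asymptotic, and we have not evaluated FMT experimentally.

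## Appendix A. Proof of Proposition 1

Let $D=(1,\dots,1)$ and $D'=(1,\dots,1,2)$. Cell $h(1)$ is always selected on both. Let $z$ be the dummy count of cell $h(2)$.

On $D$, the final message contains no $\bot$, because the first-stage dummies are removed and no dummy $\bot$ is added. On $D'$, it contains one whenever $z+1<z_{th}$. This proves the first claim.

The shuffler knows $z$ and $\Lambda$. The event $\{z=z_{th}-1,\ 2\in\Lambda\}$ is impossible on $D$ and has probability $\Pr[z=z_{th}-1]$ on $D'$. Both tests are efficient. ∎

## Appendix B. Proofs of Statements in Section V

### A. Information in One Batch

**Lemma 2.** Let $J\ge1$ and $M\ge e^2$. Let $p_0,\dots,p_J$ be distributions on $\mathbb Z^{\mathcal Y}$, where $p_j$ is $p_0$ translated by $js$ for a fixed vector $s$. Put $Y=\min\{p_J/p_{J-1},3M\}$ on the support of $p_J$, and $Y=0$ elsewhere. Define
$$a=\mathbb E_{p_J}Y,\qquad q=Yp_J/a,\qquad \kappa=\mathrm{KL}(q\|p_J)+\ln a.$$
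Then $1\le a\le3M$. Suppose that a distribution $r$ satisfies $r\ge(1-\theta')p_0$ and $r\ge\theta p_J$, where $0\le\theta'\le1/2$ and $0<\theta\le1$. With $\Gamma=\ln(3M/\theta)$,
$$\mathrm{KL}(q\|r)\le\Gamma\kappa\min\Big\{\frac{3\cdot2^J}{\ln M-1},\ 84J^2\Big\}+2\theta'.$$

*Proof.* **Adjacent distributions.** Let $(p',p)=(p_j,p_{j-1})$, and let $Y'$ be their ratio, capped in the same way as $Y$. By translation invariance,
$$a-1=\sum(p'Y'-2p'+p).$$
Ignore points where $p'=p=0$. A summand equals $(p'-p)^2/p$ where $p'\le3Mp$, and is at least $(3M-2)p'$ elsewhere. In both cases it is at least $(\sqrt{p'}-\sqrt p)^2$. Hence $a\ge1$, while $a\le3M$ is immediate, and
$$H^2(p',p)\le\min\{2,a-1\}\le2\ln a,\qquad p'\{p'>3Mp\}\le\frac{a-1}{3M-2}.\tag{1}$$

Let $0\le u\le3M$ be any function. Then $2p'u-pu^2$ is at most $p'Y'$ where $p'\le3Mp$, and at most $p'Y'+3Mp'$ elsewhere. Summing and using (1) gives
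$$2\mathbb E_{p'}u-\mathbb E_pu^2\le1+3(a-1)=:\zeta^2.\tag{2}$$
Note that $1\le\zeta\le3\sqrt M$ and $\ln\zeta^2\le3\ln a$.

**A capped divergence.** Define
$$K_\tau(q\|p)=\sup_{f\le\tau}\big\{\mathbb E_qf-\mathbb E_p(e^f-1)\big\},$$
where $f$ may take the value $-\infty$. Pointwise maximization shows that $K_\tau\le\mathrm{KL}$. We claim that, for $1<\tau\le\Gamma$,
$$\mathrm{KL}(q\|r)\le\frac{\Gamma}{\tau-1}K_\tau(q\|p_0)+2\theta'.\tag{3}$$

Write $K=K_\tau(q\|p_0)$ and $F=\{q>e^\tau p_0\}$. The test function $\tau\mathbf1_F$ gives $(\tau-1)q(F)\le K$. The test function $f=\min\{\ln(q/p_0),\tau\}$ has $\mathbb E_{p_0}e^f\le1$, so $\mathbb E_qf\le K$.

Off $F$, we have $\ln(q/r)\le f+2\theta'$. On $F$, the bound $q\le3Mp_J$ gives $\ln(q/r)\le\Gamma=f+\Gamma-\tau$. Thus $\mathrm{KL}(q\|r)\le K+(\Gamma-\tau)K/(\tau-1)+2\theta'$, which proves (3).

**The exponential bound.** Take $\tau=\ln M$. For $f\le\tau$, put $u=e^{f/2}$. Since $\zeta u\le3M$, we may apply (2) to $\zeta u$ and obtain $2\mathbb E_{p'}u/\zeta\le1+\mathbb E_pe^f$. Since $\ln(u/\zeta)\le\tau$,
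$$\begin{aligned}
\mathbb E_qf&=2\mathbb E_q\ln(u/\zeta)+\ln\zeta^2\\
&\le2K_\tau(q\|p')+2\mathbb E_{p'}u/\zeta-2+3\ln a\\
&\le2K_\tau(q\|p')+\mathbb E_p(e^f-1)+3\ln a.
\end{aligned}$$
Taking the supremum over $f$ yields
$$K_\tau(q\|p_{j-1})\le2K_\tau(q\|p_j)+3\ln a.\tag{4}$$
Iteration gives $K_\tau(q\|p_0)\le3\cdot2^J\kappa$. The first bound follows from (3).

**The quadratic bound.** Take $\tau=2$ and maximize $qf-p_0(e^f-1)$ pointwise. Where $q\le e^2p_0$, the maximum is at most
$$q\ln(q/p_0)-q+p_0\le(q-p_0)^2/p_0\le(1+e)^2(\sqrt q-\sqrt{p_0})^2.$$
Elsewhere it is attained at $f=2$ and is at most $2q\le6(\sqrt q-\sqrt{p_0})^2$. Hence $K_2(q\|p_0)\le14H^2(q,p_0)$.

By (1) and the triangle inequality, $H(q,p_0)\le\sqrt\kappa+J\sqrt{2\kappa}$. Thus $K_2(q\|p_0)\le84J^2\kappa$, and (3) gives the second bound. ∎

### B. Proof of Theorem 1

**Step 1: Groups.** Put $M=\delta^{-1/8}>31$ and $g=\lfloor(\ln M)/\varepsilon\rfloor\ge L/(16\varepsilon)$. Let $P,P'$ be the laws of the history on databases differing in at most $g$ entries. Iterating DP and using $\varepsilon\ge\sqrt\delta$ gives, for every event $S$,
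$$P(S)\le MP'(S)+M\delta/\varepsilon\le MP'(S)+M^{-3}.\tag{5}$$

If $2\Delta<\min\{g,n\}$, the protocol distinguishes counts $0$ and $\min\{g,n\}$ with error probability at most $\delta$. Then (5) gives $1-\delta\le M\delta+M^{-3}$, which is false.

The theorem is immediate if $\Delta\ge n/4$. We may therefore assume $g\le2\Delta<n/2$. Put
$$J=\lfloor2\Delta/g\rfloor+1,\qquad m=Jg,$$
so that $2\Delta<m\le4\Delta<n$.

For $x\in[d-1]$, let $D_x$ contain $m$ copies of $x$ and $n-m$ copies of $d$. Say that a history *identifies* $x$ if $x$ is the only item of $[d-1]$ with $n\hat f_x>\Delta$. On $D_x$, this happens with probability at least $1-\delta$.

**Step 2: A reference execution.** Put $N=\lceil B/\delta\rceil$ and $\theta=1/(2N(N+1))$. All definitions for batch $t$ are conditional on the preceding history. Let
$$S_t=\{y:\Pr[Z_t(y)\ge1]\ge0.1\ \text{ or }\ v_t(d)(y)\ge1\}.$$
Let $U_t$ be the set of vectors $i\mathbf e_y$ with $y\in S_t$ and $i\in\{0,\dots,N\}$, where $\mathbf e_y$ is a unit vector. Let $p_{t,0}$ be the law of $Z_t+nv_t(d)$.

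If $\sum_{s\le t}|S_s|\le N$, put $\theta_t=\theta|U_t|$ and
$$r_t=(1-\theta_t)p_{t,0}+\theta\sum_{u\in U_t}\mathrm{Law}\big(Z_t+(n-m)v_t(d)+m u\big).$$
Otherwise, put $\theta_t=0$ and $r_t=p_{t,0}$. On every history, $\sum_t\theta_t\le1/2$.

Let $P_{\rm ref}$ generate $\omega$ as usual and draw each $W_t$ from $r_t$. This law does not depend on $x$. We can therefore fix $x\in[d-1]$ with
$$P_{\rm ref}(\text{the history identifies }x)\le1/(d-1).\tag{6}$$

Let $P$ be the law on $D_x$. Let $p_{t,j}$ be the conditional law of $W_t$ when $jg$ users hold $x$ and the rest hold $d$. Because the encoder is common and deterministic, $p_{t,j}$ is $p_{t,0}$ translated by $jg(v_t(x)-v_t(d))$.

**Step 3: The reference covers the true execution.** Call batch $t$ *regular* if $\sum_{s\le t}|S_s|\le N$ and $v_t(x)\in U_t\cup\{v_t(d)\}$. This is determined before the batch is run. In a regular batch,
$$r_t\ge(1-\theta_t)p_{t,0},\qquad r_t\ge\theta p_{t,J}.$$
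We claim that
$$P(\text{some batch is irregular})\le19\delta.\tag{7}$$

The zero vector always belongs to $U_t\cup\{v_t(d)\}$, so irregularity has three possible causes.

First, $\sum_t|S_t|$ may exceed $N$. Each symbol in $S_t$ contributes at least $0.1$ messages in conditional expectation, since $m<n$. Markov's inequality bounds this probability by $10B/N\le10\delta$.

Second, some $v_t(x)$ may have an entry larger than $N$. More than $N$ messages are then sent, which has probability at most $\delta$.

Third, some $v_t(x)$ may equal $i\mathbf e_y$ with $i\ge1$ and $y\notin S_t$. Call this event $F$. Let $F'\subseteq F$ be the event that $W_t(y)=mi$ in the first such batch. Let $P^-$ be the law with only $m-1$ holders of $x$.

In that batch, holders of $d$ do not send $y$, and $\Pr[Z_t(y)=0]>0.9$. Hence $P(F')\ge0.9P(F)$ and $P^-(F')\le0.1P^-(F)$. Applying DP twice gives
$$0.9P(F)\le0.1e\,(eP(F)+\delta)+\delta.$$
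Thus $P(F)\le8\delta$, which proves (7).

**Step 4: A biased execution.** Define $Y_t,a_t,q_t,\kappa_t$ from $p_{t,0},\dots,p_{t,J}$ as in Lemma 2. We abbreviate $Y_t(W_t)$ to $Y_t$. Let $Q$ generate $\omega$ as usual and draw each $W_t$ from $q_t$.

Stop at the earliest of the following times:

- just before an irregular batch;
- just after a batch $t$ with $\prod_{s\le t}Y_s>2M$ or $\prod_{s\le t}a_s>20M$;
- after batch $T$.

Let $\sigma$ be the number of completed batches. From now on, all laws are those of the stopped history. Since $Y_t\le3M$ and $1\le a_t\le3M$,
$$\frac{dQ}{dP}=\prod_{t\le\sigma}\frac{Y_t}{a_t}\le6M^2,\qquad \prod_{t\le\sigma}a_t\le60M^2.\tag{8}$$
The event $\{t\le\sigma\}$ is determined before batch $t$. The chain rule for relative entropy therefore gives
$$\mathbb E_Q\sum_{t\le\sigma}\kappa_t=\mathrm{KL}(Q\|P)+\mathbb E_Q\ln\prod_{t\le\sigma}a_t\le\ln(360M^4)\le6\ln M.\tag{9}$$

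Let $G$ be the event that $\sigma=T$ and the history identifies $x$. We show that $Q(G)\ge1/2$.

Let $F_1=\{\prod_{t\le\sigma}Y_t>2M\}$, and let $P'$ be the law with $m-g$ holders of $x$. Each $Y_t$ is at most the conditional likelihood ratio of $P$ to $P'$, so $P'(F_1)\le P(F_1)/(2M)$. By (5), $P(F_1)\le2M^{-3}$.

Let $F_2$ be the event that $\prod_{t\le\sigma}a_t>20M$ and $F_1$ fails. On $F_2$ we have $dQ/dP\le0.1$, so $Q(F_2)\le0.1$.

Otherwise, $G$ can fail only through an irregular batch or a completed history that does not identify $x$. These have total $P$-probability at most $20\delta=20M^{-8}$. By (8),
$$Q(G^c)\le0.1+6M^2(2M^{-3}+20M^{-8})<1/2.$$

**Step 5: Counting information.** Data processing for the event $G$, together with (6), gives
$$\mathrm{KL}(Q\|P_{\rm ref})\ge\tfrac12\ln(d-1)-\ln2.$$
Every completed batch is regular. By the chain rule, Lemma 2, and (9),
$$\mathrm{KL}(Q\|P_{\rm ref})=\mathbb E_Q\sum_{t\le\sigma}\mathrm{KL}(q_t\|r_t)\le6\Gamma\ln M\cdot\min\Big\{\frac{3\cdot2^J}{\ln M-1},\,84J^2\Big\}+1.$$
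Here $\Gamma=\ln(6MN(N+1))=O(\ln(B/\delta))$ and $\ln M=L/8>3$. Consequently,
$$k^*=O(\min\{2^J,J^2L\}).$$
Since $J\ge1$, this implies $J=\Omega(\ln(2+k^*)+\sqrt{k^*/L})$. Finally, $\Delta\ge Jg/4\ge JL/(64\varepsilon)$. This proves the theorem and the remark following it. ∎

## Appendix C. Proofs of Statements in Section VI

### A. Proof of Lemma 1

Put $L_1=\ln(4/\delta)$, $\nu=4L_1/\varepsilon$, $\xi=L_1/(2k)$, and $\Psi=L_1+\ln(2k)$. Define $\psi_0=0$ and
$$\psi_{z+1}=\psi_z+s_z,\qquad s_z=\frac{\min\{\sqrt\xi\,e^{\psi_z/4},\ \psi_z+\xi\}}{4\nu}.$$
Let $z^*$ be the first index with $\psi_{z^*}\ge\Psi$. Take $p(z)\propto e^{-\psi_{|z|}}$ for $|z|\le z^*$. Let $\mathcal D_1$ be its translate by $z^*$, so that $R=2z^*$.

**Range.** At most $\Psi/4+1$ steps have $s_z>4$. Any other step that uses the first term of the minimum decreases $e^{-\psi/4}$ by at least $e^{-\psi_z/4}s_z/8=\sqrt\xi/(32\nu)$. There are at most $32\nu/\sqrt\xi$ such steps.

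A step that uses the second term multiplies $\psi+\xi$ by $1+1/(4\nu)$. There are at most $1+8\nu\ln(1+\Psi/\xi)$ of these, and $\Psi/\xi\le4k^2$. Adding the three bounds gives $R=O(\varphi(k))$.

**Privacy.** The increments $s_z$ are nondecreasing, so $\psi_z\ge4\psi_{\lfloor z/4\rfloor}$. Thus $\sum_{z=0}^{z^*}e^{-\psi_z/4}\le4\sum_{z=0}^{z^*}e^{-\psi_z}$, which implies
$$\sum_{z=0}^{z^*}p(z)e^{3\psi_z/4}\le4.$$

By symmetry, it suffices to consider a shift by $+1$. For $Z\sim p$ with $Z<z^*$, the privacy loss is $\ell=\ln(p(Z)/p(Z+1))$. Pair the points $z$ and $-z-1$, and note that $\sum_{z=0}^{z^*-1}p(z)(1+e^{-s_z})\le1$. With all sums over $0\le z<z^*$,
$$\begin{aligned}
\mathbb E[e^{\nu\ell};Z<z^*]&=\sum p(z)\big(e^{\nu s_z}+e^{-(\nu+1)s_z}\big)\\
&\le1+\sum p(z)(e^{\nu s_z}-1)(1-e^{-(\nu+1)s_z})\\
&\le1+2\nu^2\sum p(z)s_z^2e^{\nu s_z}\\
&\le1+\tfrac{\xi}{8}e^{\xi/4}\sum p(z)e^{3\psi_z/4}\\
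&\le1+\tfrac\xi2e^{\xi/4}\le e^\xi.
\end{aligned}$$

Among at most $2k$ changed coordinates, some loss is infinite with probability at most $2ke^{-\Psi}=\delta/4$. By Markov's inequality, all losses are finite and their sum exceeds $\varepsilon/2$ with probability at most $e^{2k\xi-\nu\varepsilon/2}=\delta/4$. Outside these two events, the likelihood ratio is at most $e^{\varepsilon/2}$. ∎

### B. Proof of Theorem 2

A unit shift changes probabilities under $\mathcal D_2$ by a factor of at most $e^{\varepsilon/4}$, except at an endpoint of mass at most $\delta/4$. Hence $\mathcal D_2$ noise is $(\varepsilon/2,\delta/2)$-DP for unit changes in two coordinates.

**DP for the Data Collector.** Fix the hashes, the collector's coins, and the colluders' inputs and coins. Let $X_1$ consist of the $k$ histograms formed by the victim's cells and the shuffler's first-stage dummies. By Lemma 1, $X_1$ is $(\varepsilon/2,\delta/2)$-DP. It determines $\Lambda$.

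Let $X_2$ be the histogram on $\Lambda\cup\{\bot\}$ formed by the victim's selected plaintext and the second-stage dummies. Given $X_1$, it is $(\varepsilon/2,\delta/2)$-DP.

The victim's tags and the dummy tags are fresh encryptions with independent uniform masks. Her selected envelope is a fresh encryption whose plaintext does not depend on those masks. All orders are uniform. The entire view can therefore be sampled from $(X_1,X_2)$ and the fixed data. Composition proves the claim.

**DP for the Shuffler.** Apart from the victim's $2k+1$ ciphertexts, the view can be generated from plaintexts and coins without the secret key. IND-CPA security thus lets us replace those ciphertexts with encryptions of a constant. Her masks then occur only in her $k$ replies, which become independent and uniform.

Fix the hashes, the shuffler's coins, and the colluders' inputs and coins. Let $X_1'$ be the indicators of the victim's cells plus the collector's first-stage noise. Let $X_2'$ be her indicator vector on $\Lambda$ plus the collector's second-stage noise. As above, $(X_1',X_2')$ is $(\varepsilon,\delta)$-DP. It determines the marks, $\Lambda$, all other replies, and the output. Hence the modified view is DP, and the real view is CDP.

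**Poisoning.** Each fake user contributes at most one selected envelope. A genuine user contributes only her own item or $\bot$. The final noise, after subtracting $2\mu$, has mean zero given the selected set. Therefore
$$\sum_{x\in\mathcal T}\mathbb E\hat f'_x\le\frac{nf_{\mathcal T}+n'}{n+n'}.$$
Before poisoning, $\mathbb E\hat f_x=(1-\eta_x)f_x$. Subtracting gives the stated bound. ∎

### C. Proof of Theorem 3

Call a level-$j$ prefix *alive* if its cells at levels $1,\dots,j$ are all marked. Let $A_j$ be the expected number of alive prefixes. Then $A_0\le l$, and each prefix has at most $w$ children.

At each level, at most $2l$ prefixes are held by more than $n/(2l)$ users. A marked cell contains more than $n/l$ real users, since its total noise is at most $2R$. For any other prefix to be alive, more than $n/(2l)$ users with different prefixes must therefore collide with it.

By Markov's inequality, this collision event has probability at most $2l/b=1/(2w)$. It is independent of the earlier levels. Thus $A_j\le2l+A_{j-1}/2$, which gives $A_j\le4l$ and $\mathbb E|\Lambda|\le wA_k\le b$. Expanding alive prefixes finds $\Lambda$ with $O(kb)$ expected hash evaluations.

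Users send $(2k+1)n$ ciphertexts. There are at most $k(n+Rb)$ tags and as many replies. The final message has at most $n+2\mu(|\Lambda|+1)$ ciphertexts. Since $R,\mu=O(\varphi(k))$, the claim follows. ∎

### D. Proof of Theorem 4

All first-stage noise is nonnegative, so every item with count above $n/l+2R$ belongs to $\Lambda$. For $x\in\Lambda$, we have $n(\hat f_x-f_x)=z+z'-2\mu$, where $z,z'\sim\mathcal D_2$ are independent given $\Lambda$. This has mean zero and absolute value at most $2\mu$.

Symmetric truncation cannot increase the variance of a centered geometric distribution. Each sample therefore has variance at most $1/(2\sinh^2(\varepsilon/8))\le32/\varepsilon^2$. ∎

### E. Proof of Corollary 1

Put $k_0=\ln d/\ln B$. The assumptions give $\ln(B/\delta)=\Theta(\ln B)$, so Theorem 1 supplies the lower bound.

For the upper bound, take $k=\lceil2(1+\gamma)k_0/\gamma\rceil$. Then $\varphi(k)=O(\varphi(k_0))$ and $k=O(\ln d)$. If $\varphi(k)>n$, output zeros. Otherwise, run FMT with $l=\lceil n/\varphi(k)\rceil$. Its histograms form an $(\varepsilon,\delta)$-DP protocol with $k+1$ batches, where the collector's noise is part of $\omega$. Its error is $O(\varphi(k))$, and its cost is
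$$O(knd^{1/k})=O\big(B^{(2+\gamma)/(2+2\gamma)}\big),$$
which is at most $B$ for large $n$.

Now suppose that $B\ge(n\ln d)^3$. Take $k=\lceil4\ln(d/\delta)/\ln B\rceil=O(k_0+1)$, and again assume $\varphi(k)\le n$. Use a count-min sketch with $k$ independent universal hashes of range $b=\lceil nB^{1/4}\rceil$, adding $\mathcal D_1$ dummies to every cell. This needs no return trip and is private by Lemma 1.

Estimate each count by the minimum of its $k$ cells. The error is at most $R$ unless the item collides with a different held item in every row. That event has probability at most $(n/b)^k\le\delta/d$, so a union bound gives error $R$. The cost is at most $kn+kRb=O(n^2B^{1/4}\ln d)=O(B^{11/12})$, which is at most $B$ for large $n$. ∎
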